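# Center-outward Rank-based Portmanteau Tests under Fixed Alternatives: Chernoff and Savage without Contiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known Chernoff–Savage theorems for time series concern contiguous alternatives and, in dimension $d\ge2$, elliptical innovations. We ask what ranking does to the correlogram of a *fixed* autoregression. For a VAR(1) process with coefficient $A$, eigenvalues $\lambda_j$ and an arbitrary innovation density, we show that the van der Waerden cross-correlation matrices $R_k$, defined by optimal transport to the Gaussian, satisfy $\operatorname{tr}\big((A^k)'R_k\big)\ge\sum_j|\lambda_j|^{2k}$. Spearman scores satisfy the same inequality up to an explicit constant. Both portmanteau tests are consistent against every VAR(1) alternative. The van der Waerden test dominates Hosking's for all innovation densities if and only if the standardized coefficient is a normal matrix, as it always is for $d=1$. For an invertible normal coefficient and a positive non-Gaussian density, its exact $p$-value is smaller than Hosking's by an exponential factor. A parallel inequality holds for the partial correlogram of a VAR($p$) process. Domination fails for spherical van der Waerden scores, and in the presence of moving average terms.

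## 1 Introduction

### 1.1 The Chernoff–Savage property in time series

The strongest argument for normal scores is that nothing is lost by using them. Chernoff and Savage (1958) proved this for location, and Hallin (1994) for correlogram-based methods in univariate ARMA models. Hallin and Tribel (2000) found the corresponding Hodges–Lehmann bound for Spearman autocorrelations. Hallin and Paindaveine (2002) extended both results to elliptical VARMA models; see also Paindaveine (2004).

For the center-outward ranks of Hallin et al. (2021), such bounds are available in two-sample and independence problems, under elliptical or independent-component assumptions (Deb, Bhattacharya and Sen, 2021; Shi et al., 2021). All these results are about Pitman efficiency, hence about dependence or shifts of order $n^{-1/2}$.

Hallin and Liu (2022) construct center-outward rank-based versions of the portmanteau test of Hosking (1980). They point out that Pitman efficiencies are of limited use for their statistics, and compare powers by simulation at a fixed alternative. Van der Waerden scores do best, which leads them to suspect a general Chernoff–Savage property.

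Their experiment suggests a question that local theory cannot answer. *When the serial dependence is fixed, and possibly strong, can ranking flatten the correlogram?* In dimension $d\ge 2$, it is not even obvious that ranking cannot erase it. We know of no earlier answer. The maximal correlation theorem (Lancaster, 1957) gives one for Gaussian copulas, but a non-Gaussian autoregression has no reason to have such a copula.

### 1.2 Rank-based correlograms under fixed alternatives

The mechanism behind our answer is visible in the scalar model $X_t=aX_{t-1}+\epsilon_t$, with $0<a<1$. Let $T$ be the increasing map that makes $T(X_t)$ standard normal, and suppose for the moment that it is smooth. Gaussian integration by parts, Jensen's inequality and stationarity give

$$
\mathrm E[T(X_k)T(X_0)]=a^k\,\mathrm E\frac{T'(X_k)}{T'(X_0)}\ \ge\ a^k\exp \mathrm E\log\frac{T'(X_k)}{T'(X_0)}=a^k .
$$

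Thus normal scores never reduce an AR(1) autocorrelation. The rank autocorrelation is the mean slope of a random map. The ordinary autocorrelation is the geometric mean of that slope, which no change of coordinates can alter.

For $d\ge2$, the derivatives $T'$ become random matrices that commute neither with each other nor with the autoregressive coefficient $A$, and cancellations may occur. We show that pairing the rank cross-correlation matrix with $A$ removes them. What remains is an expected squared norm, which can be bounded below by the spectrum of $A$ or by a mutual information. Neither ellipticity nor smoothness is needed, and the only moment condition is the logarithmic one ensuring stationarity.

Several ingredients are classical. Jensen's inequality entered Chernoff–Savage theory with Gastwirth and Wolff (1968). The integration by parts is Stein's, and the use of compound matrices follows Weyl (1949). Our entropy bound is related to the transport proof of the entropy power inequality by Rioul (2017). Comparisons of least-squares portmanteau tests at fixed VAR alternatives appear in Patilea and Raïssi (2013).

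Section 2 sets up notation. Section 3 contains the main inequalities, and Section 4 applies them to portmanteau tests. Section 5 gives two counterexamples, and Section 6 sums up. The proofs are in the Appendix.

## 2 Notation and general setting

Write $|\cdot|$ for the Euclidean norm, $\langle A,B\rangle:=\operatorname{tr}(A'B)$, and $\|A\|^2:=\langle A,A\rangle$. Eigenvalues $\lambda_j(\cdot)$ and singular values $\sigma_j(\cdot)$ are listed by decreasing modulus.

### 2.1 VAR models

Consider the $d$-dimensional model

$$
X_t=A_1X_{t-1}+\dots+A_pX_{t-p}+\epsilon_t,\qquad t\in\mathbb Z. \tag{2.1}
$$

**Assumption 1.** (i) $\det(I-\sum_iA_iz^i)\ne0$ for $|z|\le1$. (ii) The $\epsilon_t$ are i.i.d. with a Lebesgue density $f$, and $\mathrm E\log^+|\epsilon_t|<\infty$.

We denote by $(X_t)$ the causal stationary solution, which is ergodic. The next assumption is used only when Gaussian methods are involved.

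**Assumption 2.** $\mathrm E|\epsilon_t|^2<\infty$.

### 2.2 Center-outward ranks and scores

Let $\nu$ be either $\mathcal N(0,I)$ or the spherical uniform law $\mathrm U_d$, whose direction and radius are independent and uniform on the unit sphere and on $(0,1)$. Write $\varrho(|u|)$ for the density of $\nu$.

If $X$ has a density, there is a convex function $\psi_X$, with a.s. unique gradient, such that $T_X:=\nabla\psi_X(X)$ has law $\nu$ (McCann, 1995). For $\nu=\mathrm U_d$, the map $\nabla\psi_X$ is the center-outward distribution function $F_\pm$. We use three types of scores $J$.

* *Spearman:* $\nu=\mathrm U_d$ and $J(u)=u$.
* *Van der Waerden* (vdW): $\nu=\mathcal N(0,I)$ and $J(u)=u$, as in Deb, Bhattacharya and Sen (2021).
* *Spherical:* $\nu=\mathrm U_d$ and $J(u)=j(|u|)u/|u|$, with $j$ positive, continuous and square-integrable on $(0,1)$.

The *spherical vdW* scores of Hallin and Liu (2022) have $j=G_d^{-1}$, where $G_d$ is the distribution function of the norm of a standard normal vector. The two vdW versions give the same $J(T_X)$ when $d=1$ or when $X$ is spherical. Section 5.1 shows that they behave differently otherwise.

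With $v:=d^{-1}\int|J|^2\,\mathrm d\nu$, define the rank cross-correlation matrices

$$
R(V,X):=v^{-1}\,\mathrm E\big[J(T_V)J(T_X)'\big],\qquad R_k:=R(X_k,X_0).
$$

For the sample versions, take $n$-point grids whose empirical distributions converge weakly to $\nu$, and over which the average of $|J|^2$ converges to $dv$. Given $Z^{(n)}_1,\dots,Z^{(n)}_n$, let $Y^{(n)}_1,\dots,Y^{(n)}_n$ be the arrangement of the grid minimizing $\sum_t|Z^{(n)}_t-Y^{(n)}_t|^2$, with ties broken at random.

The following stability property is of a standard kind; compare Theorem 2.1 of Deb, Bhattacharya and Sen (2021) for independent data.

**Lemma 2.1.** *(i) Let $(X_t)$ be stationary and ergodic with a marginal density, and suppose that $n^{-1}\sum_t\min(1,|Z^{(n)}_t-X_t|)\to0$ a.s. Then $n^{-1}\sum_t|J(Y^{(n)}_t)-J(T_{X_t})|^2\to0$ a.s.*

*(ii) If $X^{(i)}\to X$ in probability and all these vectors have densities, then $J(T_{X^{(i)}})\to J(T_X)$ in $L^2$.*

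### 2.3 Portmanteau statistics

For the null hypothesis of white noise and a fixed number $m\ge1$ of lags, the statistic of Hallin and Liu has the form

$$
Q_J^{(n)}:=\sum_{k=1}^m(n-k)\Big\|\frac1{v(n-k)}\sum_{t>k}J(Y^{(n)}_t)J(Y^{(n)}_{t-k})'\Big\|^2 .
$$

Hosking's statistic is $Q_{\mathcal N}^{(n)}:=\sum_{k\le m}(n-k)\|C_0^{-1/2}C_kC_0^{-1/2}\|^2$, where the $C_k$ are the mean-corrected sample autocovariances.

One may rank the observations $Z_t^{(n)}=X_t$ or the *standardized* observations $Z_t^{(n)}=C_0^{-1/2}(X_t-\bar X)$. Both are exchangeable under the null, so $Q_J^{(n)}$ is exactly distribution-free in either case. By Lemma 2.1 and the ergodic theorem,

$$
n^{-1}Q_J^{(n)}\to\sum_{k=1}^m\|R_k\|^2\quad\text{a.s.} \tag{2.2}
$$

In the standardized case, (2.2) requires finite variances and refers to the standardized process.

## 3 Lower bounds for rank-based cross-correlation matrices

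In Sections 3 and 4, the scores are Spearman or vdW. With $U\sim\nu$, put

$$
\tau(r):=\frac1{\varrho(r)}\int_r^\infty s\varrho(s)\,\mathrm ds,\qquad \kappa:=v^{-1}\exp \mathrm E\log\tau(|U|).
$$

**Lemma 3.1.** *For vdW scores, $\tau\equiv1$ and $\kappa=1$. For Spearman scores, $\kappa=6/e^2\approx0.812$ if $d\le2$, and $\kappa>3/e^2$ for all $d$.*

### 3.1 Additive dependence

Let $H_X:=\nabla^2\psi_X(X)$ be the Hessian in Alexandrov's sense. It exists and is positive definite a.s.

**Proposition 3.2.** *Let $X$ and $W$ be independent random vectors in $\mathbb R^d$, and suppose that $X$ and $V:=AX+W$ have densities. Put $M:=H_V^{1/2}AH_X^{-1/2}$. Then*

$$
\langle A,R(V,X)\rangle\ \ge\ v^{-1}\,\mathrm E\big[\tau(|T_X|)\,\|M\|^2\big]. \tag{3.1}
$$

*Moreover:*

*(i) if $A\neq0$, then $\langle A,R(V,X)\rangle>0$;*

*(ii) if $V$ and $X$ have the same law, then $\langle A,R(V,X)\rangle\ge\kappa\sum_j|\lambda_j(A)|^2$;*

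*(iii) if $A$ is invertible, then $\langle A,R(V,X)\rangle\ge\kappa d\,|\det A|^{1/d}e^{-\mathcal I(W;V)/d}$, where $\mathcal I$ is mutual information.*

Part (iii) is strong enough to contain the entropy power inequality. Take vdW scores and $A=I$, and suppose that $X$, $W$ and $V$ have finite entropies $h$. Then (iii) gives $\|R(V,X)\|^2\ge d\,e^{2(h(X)-h(V))/d}$, and likewise for $W$. By Bessel's inequality, $\|R(V,X)\|^2+\|R(V,W)\|^2\le d$. Hence $e^{2h(X)/d}+e^{2h(W)/d}\le e^{2h(V)/d}$.

### 3.2 The correlogram of a VAR(1) process

**Proposition 3.3.** *Let Assumption 1 hold with $p=1$ and $A_1=A$.*

*(i) For every $k\ge1$,*

$$
\langle A^k,R_k\rangle\ \ge\ \kappa\sum_{j=1}^d|\lambda_j(A)|^{2k}. \tag{3.2}
$$

*(ii) For vdW scores, (3.2) is strict if $A$ is invertible and $f$ is a.e. positive and not Gaussian.*

*(iii) If $A\ne0$, the exact test based on $Q_J^{(n)}$ is consistent, for every $m\geq1$ and every level in $(0,1)$.*

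For vdW scores, equality holds in (3.2) when $A$ is normal, that is, $AA'=A'A$, and $X_t\sim\mathcal N(0,I)$.

For $d=1$, the normal-scores autocorrelation has the sign of $a^k$ and at least its magnitude. Spearman's autocorrelation has the same sign and at least $81\%$ of that magnitude. Both statements hold under infinite variance, where ordinary autocorrelations are undefined.

### 3.3 The partial correlogram of a VAR($p$) process

Let Assumptions 1 and 2 hold. Regress $X_t$ and $X_{t-k}$ linearly on a constant and $X_{t-1},\dots,X_{t-k+1}$. Multiply each residual by the inverse square root of its covariance matrix, and call the results $e^+_{t,k}$ and $e^-_{t,k}$. The ordinary and rank-based partial autocorrelation matrices are

$$
\Pi_k:=\mathrm E\big[e^+_{t,k}(e^-_{t,k})'\big],\qquad \widetilde\Pi_k:=R(e^+_{t,k},e^-_{t,k}).
$$

To estimate $\widetilde\Pi_k$, fit both regressions by least squares and match each series of standardized residuals to the grid. Lemma 2.1 shows that the resulting estimator is strongly consistent.

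**Proposition 3.4.** *Let Assumptions 1 and 2 hold, with $A_p\ne0$.*

*(i) $\widetilde\Pi_p\ne0$, and $\widetilde\Pi_k=0$ for all $k>p$.*

*(ii) If $A_p$ is invertible, then $\langle\Pi_p,\widetilde\Pi_p\rangle\ge\kappa d\,|\det\Pi_p|^{2/d}$. For vdW scores, this inequality is strict if $f$ is a.e. positive and not Gaussian.*

The rank-based partial correlogram therefore identifies the order of every such VAR process. For $d=1$ and vdW scores, (ii) reads $\widetilde\Pi_p/\Pi_p\ge1$: *normal scores never lower the last spike of the partial correlogram*. This complements the local theory of rank-based order identification in Garel and Hallin (1999) and Hallin, La Vecchia and Liu (2023), which uses different statistics.

## 4 Hosking's test versus the rank-based tests

Throughout this section, $p=1$, Assumptions 1 and 2 hold, and ranks are computed from standardized observations. Replace the process by its standardized version, so that $\operatorname{Cov}(X_t)=I$. Its coefficient $A\ne0$ is then the lag-one correlation matrix, and $f$ ranges over the class $\mathcal F_A$ of centered densities with covariance $I-AA'\succ0$.

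### 4.1 Non-local relative efficiencies

Since $n^{-1}Q_{\mathcal N}^{(n)}\to\sum_{k\le m}\|A^k\|^2$ a.s., we have

$$
\frac{Q_J^{(n)}}{Q_{\mathcal N}^{(n)}}\to e_J(A,f):=\frac{\sum_{k\le m}\|R_k\|^2}{\sum_{k\le m}\|A^k\|^2}\quad\text{a.s.}
$$

When both statistics are referred to the same chi-square law, this is the ratio of their approximate slopes (Bahadur, 1960). Let

$$
\omega(A):=\frac{\sum_{k\le m}\sum_j|\lambda_j(A)|^{2k}}{\sum_{k\le m}\|A^k\|^2}.
$$

By Schur's inequality, $\omega(A)\le1$, with equality if and only if $A$ is normal.

**Proposition 4.1.** *(i) $e_J(A,f)\ge\kappa^2\omega(A)^2$ for all $f\in\mathcal F_A$.*

*(ii) For vdW scores,*

$$
\omega(A)^2\le\inf_{f\in\mathcal F_A}e_{\rm vdW}(A,f)\le\omega(A).
$$

*In particular, $e_{\rm vdW}(A,f)\ge1$ for all $f\in\mathcal F_A$ if and only if $A$ is normal.*

*(iii) If $A$ is normal and invertible, and $f$ is a.e. positive and not Gaussian, then $e_{\rm vdW}(A,f)>1$.*

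Normality of $A$ is a condition on second moments only. It holds for every scalar series, and whenever the lag-one autocovariance matrix is symmetric. The innovations may be skewed or multimodal, and their coordinates may be dependent.

### 4.2 Exact $p$-values

Approximate slopes can mislead, because chi-square approximations are inaccurate far in the tail. Here, the advantage of vdW scores survives exact calibration.

Let $p_{\rm vdW}^{(n)}$ be the exact, distribution-free $p$-value of the vdW statistic. Let $p_{\mathcal N}^{(n)}$ be the exact $p$-value of Hosking's statistic under Gaussian white noise. Maximizing the latter over a wider class of null densities would only increase it.

**Proposition 4.2.** *If $e_{\rm vdW}(A,f)>1$, and in particular under the conditions of Proposition 4.1(iii), there is $c>0$ such that, almost surely,*

$$
p_{\rm vdW}^{(n)}\le e^{-cn}\,p_{\mathcal N}^{(n)}\quad\text{for all large }n .
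$$

## 5 Two limits to the Chernoff–Savage property

### 5.1 Spherical van der Waerden scores

It matters that the data are transported directly to the Gaussian. Transporting them to the unit ball and then rescaling the radius can lose efficiency, even for a scalar coefficient.

**Proposition 5.1.** *Let $d\ge2$ and $A=aI$, with $0<|a|<1$. For spherical vdW scores, there is a mixture $f\in\mathcal F_A$ of two centered Gaussian densities such that $e_J(A,f)<1$.*

### 5.2 Moving average terms

No positive efficiency bound holds over causal and invertible VARMA alternatives, in any dimension.

**Proposition 5.2.** *Fix $d,m\ge1$, numbers $0<a<b<1$, and any of the scores of Section 2.2. There are $\pi,\sigma\in(0,1)$ such that the process*

$$
X_t-aX_{t-m}=\epsilon_t-b\epsilon_{t-m},\qquad \epsilon_t\ \text{i.i.d.}\ (1-\pi)\mathcal N(0,\sigma^2I)+\pi\mathcal N(0,I),
$$

*has $R_1=\dots=R_m=0$, while its ordinary lag-$m$ correlation matrix is a negative multiple of $I$. Hence $Q_J^{(n)}/Q_{\mathcal N}^{(n)}\to0$ a.s.*

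## 6 Conclusions

For autoregressions, the Chernoff–Savage property is not a local phenomenon, and it does not depend on elliptical symmetry. It follows from the convexity of transport potentials and from stationarity. For VAR(1) alternatives, uniform domination over Hosking's test holds exactly when the standardized coefficient is normal, and $\omega(A)$ controls the possible loss otherwise.

Some questions remain. We have not located the infimum in Proposition 4.1(ii) between its two bounds, and the Spearman constant is not claimed to be optimal. Section 4 concerns the white noise hypothesis. With estimated coefficients, Proposition 3.4 compares the limits of partial correlograms; turning it into a comparison of tests would also require their null distributions.

## Appendix

We use the following known facts. None of them requires moments. Here $X$ has density $g_X$, and $\psi^*$ denotes the convex conjugate of $\psi$.

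**(F1)** Weak limits of couplings with cyclically monotone support have cyclically monotone support. The only such coupling of the law of $X$ with $\nu$ is the law of $(X,T_X)$ (McCann, 1995).

**(F2)** Almost surely, $H_X\succ0$, $\nabla\psi_X^*(T_X)=X$, $\nabla^2\psi_X^*(T_X)=H_X^{-1}$, and $g_X(X)=\varrho(|T_X|)\det H_X$ (McCann, 1997, Section 4 and Appendix). Being convex and finite $\nu$-a.e., $\psi_X^*$ is finite on the interior of the support of $\nu$.

**(F3)** Let a convex function be mollified with a standard kernel whose width tends to zero. In the interior of its domain, the gradients converge at every point of differentiability, and the Hessians converge a.e. to the Alexandrov Hessian (Evans and Gariepy, 1992, Sections 6.3–6.4).

**(F4)** If $\psi:\mathbb R^d\to\mathbb R$ is convex and, for some $c>0$, $\operatorname{Leb}(\partial\psi(B))=c\operatorname{Leb}(B)$ for all Borel sets $B$, then $\psi$ is quadratic. This is the Jörgens–Calabi–Pogorelov theorem (Figalli, 2017, Chapter 4).

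We also need two auxiliary lemmas, the first of which is folklore in ergodic theory.

**Lemma A.1.** *If real random variables $\xi,\tilde\xi$ have the same law and $\mathrm E(\tilde\xi-\xi)^+<\infty$, then $\tilde\xi-\xi$ is integrable with mean zero.*

*Proof.* Truncate both variables to $[-K,K]$. The difference of the truncations has mean zero, and its positive and negative parts increase to those of $\tilde\xi-\xi$ as $K\to\infty$. ∎

**Lemma A.2.** *In Proposition 3.2, take vdW scores, let $A$ be invertible, and let $(X,V)$ have an a.e. positive density. If $|\det M|$ is a.s. constant, then $V$ is Gaussian.*

*Proof.* The ratio $\det\nabla^2\psi_V(y)/\det\nabla^2\psi_X(x)$ is constant for a.e. $(x,y)$. By Fubini's theorem, $\det\nabla^2\psi_V=c>0$ a.e. Since $V$ has full support, $\psi_V$ is finite everywhere.

Up to a null set, $\partial\psi_V(B)=\{u:\nabla\psi_V^*(u)\in B\}$. Therefore, by (F2),

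$$
\operatorname{Leb}(\partial\psi_V(B))=\mathrm E\frac{\mathbf 1_B(V)}{\varrho(|T_V|)}=\int_B\det\nabla^2\psi_V=c\operatorname{Leb}(B).
$$

By (F4), $\nabla\psi_V$ is affine. It is invertible, so $V$ is an affine image of the Gaussian vector $T_V$. ∎

**Proof of Lemma 2.1.**

Consider random vectors $(Z_n,Y_n,\tilde X_n,\tilde Y_n)$ such that:

* the law of $(Z_n,Y_n)$ has cyclically monotone support;
* $Y_n\to\nu$ in law, and $Z_n-\tilde X_n\to0$ in probability;
* $(\tilde X_n,\tilde Y_n)\to(X,T_X)$ in law.

The sequence is tight and, by (F1), its only limit law is that of $(X,T_X,X,T_X)$. Since $J$ is $\nu$-a.e. continuous, $J(Y_n)-J(\tilde Y_n)\to0$ in probability. If also $\mathrm E|J(Y_n)|^2$ and $\mathrm E|J(\tilde Y_n)|^2$ tend to $dv$, the squares are uniformly integrable and the convergence holds in $L^2$.

For (ii), apply this to $(X^{(i)},T_{X^{(i)}},X,T_X)$. For (i), fix a realization and apply it to $(Z_t^{(n)},Y_t^{(n)},X_t,T_{X_t})$, with $t$ uniform on $\{1,\dots,n\}$. Optimal assignments are cyclically monotone, and the other conditions hold a.s. by the hypotheses and the ergodic theorem. ∎

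**Proof of Lemma 3.1.**

The Gaussian case is immediate. Under $\mathrm U_d$, the radius is uniform, $v=1/(3d)$, and $\tau(r)=r^{d-1}\int_r^1s^{2-d}\,\mathrm ds$.

For $d=1,2,3$, the function $\tau$ equals $(1-r^2)/2$, $r(1-r)$ and $r^2\log(1/r)$. The corresponding means of $\log\tau$ are $\log2-2$, $-2$ and $-2-\gamma$, where $\gamma$ is Euler's constant. This gives $\kappa=6e^{-2}$, $6e^{-2}$ and $9e^{-2-\gamma}$.

For $d\ge4$, put $\ell=d-3$, so that $\tau(r)=r^2(1-r^\ell)/\ell$. By convexity of the summand,

$$
-\int_0^1\log(1-r^\ell)\,\mathrm dr=\sum_{i\ge1}\frac1{i(\ell i+1)}\le\int_{1/2}^\infty\frac{\mathrm dx}{x(\ell x+1)}=\log\frac{\ell+2}\ell .
$$

Hence $\kappa\ge3e^{-2}d/(d-1)$. ∎

**Proof of Proposition 3.2.**

Write $\chi:=\psi_X^*$, $U:=T_X$ and $\tau:=\tau(|U|)$.

*Step 1: integration by parts.* Let $\zeta$ be smooth, convex and Lipschitz on $\mathbb R^d$. We claim that

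$$
\mathrm E\big[U'A'\nabla\zeta(V)\big]\ge\mathrm E\big[\tau\operatorname{tr}\big(A'\nabla^2\zeta(V)A\,H_X^{-1}\big)\big]. \tag{A.1}
$$

Fix $w\in\mathbb R^d$ and define, almost everywhere on the support of $\nu$,

$$
G(u):=A'\nabla\zeta(A\nabla\chi(u)+w),\qquad D(u):=\operatorname{tr}\big(A'\nabla^2\zeta(A\nabla\chi(u)+w)A\,\nabla^2\chi(u)\big).
$$

Let $G_\delta$ and $D_\delta$ be the same expressions with $\chi$ mollified at scale $\delta$. Then $\operatorname{div}G_\delta=D_\delta$. This is nonnegative, being the trace of a product of two positive semidefinite matrices. The fields $G_\delta$ are uniformly bounded.

Apply the divergence theorem on a centered ball $B_r$ whose closure lies in the interior of the support of $\nu$, and let $\delta\to0$. For a.e. $r$, the function $\chi$ is differentiable at almost every point of $\partial B_r$. By (F3), bounded convergence on the sphere, and Fatou's lemma in the ball,

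$$
\int_{\partial B_r}\frac{u'G(u)}r\ \ge\ \int_{B_r}D(u)\,\mathrm du .
$$

Multiply by $r\varrho(r)$ and integrate over $r$. Tonelli's theorem and the definition of $\tau$ give $\mathrm E[U'G(U)]\ge\mathrm E[\tau D(U)]$. Since $W$ is independent of $U$, integrating over $w$ and using (F2) yields (A.1).

*Step 2: removing smoothness.* The potential $\psi_V$ is bounded below, because $\psi_V^*(0)<\infty$. For $K>0$, the function

$$
\psi^K(x):=\inf_y\{\psi_V(y)+K|x-y|\}
$$

is therefore finite, convex and $K$-Lipschitz. Apply (A.1) to its mollifications. Since $V$ has a density, (F3), bounded convergence and Fatou's lemma extend (A.1) to $\zeta=\psi^K$.

Suppose $\psi_V$ is differentiable at $x$, with $|\nabla\psi_V(x)|<K$. Then all subgradients at nearby points have norm less than $K$, so $\psi^K=\psi_V$ near $x$. It follows that, almost surely, $|\nabla\psi^K(V)|\le|T_V|$, and the gradient and Hessian of $\psi^K$ at $V$ equal $T_V$ and $H_V$ for large $K$.

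Let $K\to\infty$ along the integers, using dominated convergence on the left and Fatou's lemma on the right. We obtain

$$
\mathrm E[U'A'T_V]\ge\mathrm E\big[\tau\operatorname{tr}(A'H_VAH_X^{-1})\big].
$$

The left side is $v\langle A,R(V,X)\rangle$, and the trace is $\|M\|^2$. This proves (3.1). Part (i) follows, because $\tau>0$ and $M\ne0$ a.s.

*Step 3: part (ii).* By (3.1), $\tau\|M\|^2$ is integrable. Since $\log\tau$ is integrable, $s_j:=\mathrm E\log\sigma_j(M)$ is well defined in $[-\infty,\infty)$. Jensen's inequality gives

$$
\langle A,R(V,X)\rangle\ge v^{-1}\sum_j\mathrm E[\tau\sigma_j(M)^2]\ge\kappa\sum_je^{2s_j}. \tag{A.2}
$$

Let $q$ be the number of nonzero eigenvalues of $A$, and fix $j\le q$. The compound matrix $\Lambda^jA$ has a complex eigenvector $z$ with eigenvalue $\mu=\lambda_1\cdots\lambda_j$. Hence

$$
(\Lambda^jM)(\Lambda^jH_X^{1/2})z=\mu\,(\Lambda^jH_V^{1/2})z .
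$$

The operator norm of $\Lambda^jM$ is $\sigma_1(M)\cdots\sigma_j(M)$, so

$$
\sum_{i\le j}\log\sigma_i(M)\ge\log|\mu|+\log|(\Lambda^jH_V^{1/2})z|-\log|(\Lambda^jH_X^{1/2})z| .
$$

The last two logarithms have the same law. The display shows that their difference has an integrable positive part, so it has mean zero by Lemma A.1. With $b_i:=\log|\lambda_i|$, we obtain $\sum_{i\le j}(s_i-b_i)\ge0$ for all $j\le q$. Convexity and summation by parts, with the decreasing weights $e^{2b_i}$, now give

$$
\sum_{i\le q}(e^{2s_i}-e^{2b_i})\ge2\sum_{i\le q}e^{2b_i}(s_i-b_i)\ge0 .
$$

Together with (A.2), this proves (ii).

*Step 4: part (iii).* We may assume $\mathcal I(W;V)<\infty$. The conditional density of $V$ given $W$, evaluated at $V$, is $g_X(X)/|\det A|$. Thus $\mathcal I(W;V)=\mathrm E\iota$, where

$$
\iota:=\log g_X(X)-\log g_V(V)-\log|\det A| .
$$

By (F2),

$$
\log\det(M'M)=\log|\det A|-\iota+\log\varrho(|T_X|)-\log\varrho(|T_V|).
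$$

The last two terms are integrable and have equal means. The arithmetic–geometric mean inequality and Jensen's inequality give

$$
\mathrm E[\tau\|M\|^2]\ge d\,\mathrm E\big[\tau\det(M'M)^{1/d}\big]\ge d\exp\Big(\mathrm E\log\tau+\frac{\log|\det A|-\mathcal I(W;V)}d\Big). \tag{A.3}
$$

Inserting this in (3.1) proves (iii). ∎

**Proof of Proposition 3.3.**

Write $X_k=A^kX_0+W$, where $W=\sum_{0\le i<k}A^i\epsilon_{k-i}$ is independent of $X_0$. The vectors $X_0$ and $X_k$ have the same density, so (i) is Proposition 3.2(ii).

Suppose that equality holds for vdW scores, with $A$ invertible and $f>0$ a.e. All the $s_j$ are then finite, and each use of Jensen's inequality in (A.2) is an equality. Thus every $\sigma_j(M)$ is a.s. constant, and so is $|\det M|$. The pair $(X_0,X_k)$ has an a.e. positive density, so $X_k$ is Gaussian by Lemma A.2. By Cramér's decomposition theorem, its independent summand $\epsilon_k$ is Gaussian. This proves (ii).

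For (iii), Proposition 3.2(i) gives $R_1\ne0$, so the limit in (2.2) is positive. Under white noise that limit is zero, so the exact critical values are $o(n)$. ∎

**Proof of Proposition 3.4.**

For $k>p$, the vector $e^+_{t,k}$ is an affine function of $\epsilon_t$, hence independent of $e^-_{t,k}$. Therefore $\widetilde\Pi_k=0$.

For $k=p$, let $\Sigma_+$ and $\Sigma_-$ be the two residual covariance matrices. Subtracting linear projections in (2.1) gives

$$
e^+_{t,p}=\Pi_p\,e^-_{t,p}+W,\qquad \Pi_p=\Sigma_+^{-1/2}A_p\Sigma_-^{1/2},\qquad W=\Sigma_+^{-1/2}(\epsilon_t-\mathrm E\epsilon_t),
$$

where $W$ is independent of $e^-_{t,p}$. The state vector $S_t:=(X_t',\dots,X_{t-p+1}')'$ has a density $g$. The two residuals are surjective affine images of $S_t$ and $S_{t-1}$, so they have densities. Proposition 3.2(i) gives $\widetilde\Pi_p\ne0$.

Now let $A_p$ be invertible. By stationarity and the Schur complement formula, $\det\Sigma_+$ and $\det\Sigma_-$ both equal the ratio of the covariance determinants of $p$ and $p-1$ consecutive observations. Hence $|\det\Pi_p|=|\det A_p|$.

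We have $S_t=\mathcal AS_{t-1}+(\epsilon_t',0,\dots,0)'$, where the companion matrix satisfies $|\det\mathcal A|=|\det A_p|$. Consequently,

$$
\mathcal I(\epsilon_t;S_t)=\mathrm E\big[\log g(S_{t-1})-\log g(S_t)\big]-\log|\det A_p| .
$$

An information density always has an integrable negative part, so the expectation vanishes by Lemma A.1. Since $e^+_{t,p}$ is a function of $S_t$, the data processing inequality gives

$$
\mathcal I(W;e^+_{t,p})\le\mathcal I(\epsilon_t;S_t)=-\log|\det\Pi_p| .
$$

The inequality in (ii) now follows from Proposition 3.2(iii).

For vdW scores, equality forces $|\det M|$ to be constant in (A.3). If $f>0$ a.e., the two residuals have an a.e. positive joint density. Lemma A.2 and Cramér's theorem then imply that $f$ is Gaussian. ∎

**Proof of Proposition 4.1.**

Sum (3.2) over $k\le m$ and apply the Cauchy–Schwarz inequality:

$$
\Big(\sum_k\|R_k\|^2\Big)\Big(\sum_k\|A^k\|^2\Big)\ge\kappa^2\Big(\sum_{k,j}|\lambda_j|^{2k}\Big)^2 .
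$$

This proves (i) and the lower bound in (ii). Together with Proposition 3.3(ii), it also proves (iii).

For the upper bound, we use a contamination that changes covariances but hardly affects ranks. Let $\Sigma_0\succ0$ satisfy $\Omega_0:=\Sigma_0-A\Sigma_0A'\succ0$. After multiplying $\Sigma_0$ by a small constant, we may assume that $\Omega_1:=I-AA'-\Omega_0\succ0$. Put

$$
\epsilon_t^\pi:=\epsilon_t^0+\pi^{-1/2}\beta_t\eta_t,
$$

where the variables $\epsilon_t^0\sim\mathcal N(0,\Omega_0)$, $\eta_t\sim\mathcal N(0,\Omega_1)$ and $\beta_t\sim{\rm Bernoulli}(\pi)$ are all independent.

The density of $\epsilon^\pi_t$ is a mixture of two centered Gaussians and belongs to $\mathcal F_A$. The corresponding processes satisfy $\mathrm E|X_t^\pi-X_t^0|=O(\pi^{1/2})$. By Lemma 2.1(ii), as $\pi\to0$, the matrices $R_k$ converge to those of the Gaussian VAR(1) process $X^0$, which has covariance $\Sigma_0$. For vdW scores, these limits are $\Sigma_0^{-1/2}A^k\Sigma_0^{1/2}$.

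By rescaling the real Jordan form, we can choose $S$ so that $B:=S^{-1}AS$ is arbitrarily close to a real normal matrix with the eigenvalues of $A$. In particular, we may assume $BB'\prec I$. Take $\Sigma_0$ proportional to $SS'$. Then $\Omega_0$ is proportional to $S(I-BB')S'\succ0$, and $\|\Sigma_0^{-1/2}A^k\Sigma_0^{1/2}\|^2=\|B^k\|^2$. For all $k\le m$, this is arbitrarily close to $\sum_j|\lambda_j|^{2k}$, which gives the upper bound. ∎

**Proof of Proposition 4.2.**

Let $q_1>q_0>0$ be the a.s. limits of $n^{-1}Q_{\rm vdW}^{(n)}$ and $n^{-1}Q_{\mathcal N}^{(n)}$, and put $\delta:=(q_1-q_0)/3$. Regard $Q_{\mathcal N}^{(n)}$ as a function of $x\in\mathbb R^{nd}$, and $Q_{\rm vdW}^{(n)}$ as a function of an arrangement $y\in\mathbb R^{nd}$ of the grid.

The mean and covariance of the grid tend to $0$ and $I$. By the Cauchy–Schwarz inequality, there is therefore $\eta>0$ such that, for large $n$ and all $x,y$,

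$$
|x-y|\le2\eta\sqrt n\quad\Longrightarrow\quad|Q_{\mathcal N}^{(n)}(x)-Q_{\rm vdW}^{(n)}(y)|\le n\delta. \tag{A.4}
$$

Let $\gamma_n$ be the standard Gaussian measure on $\mathbb R^{nd}$, and $y(x)$ the a.e. unique arrangement nearest to $x$. By permutation invariance, $y(x)$ is uniformly distributed under $\gamma_n$ and independent of $|x-y(x)|$. By Lemma 2.1, $\gamma_n\{|x-y(x)|\le\eta\sqrt n\}\ge1/2$ for large $n$. Define

$$
E_n:=\{x:\ |x-y(x)|\le\eta\sqrt n,\ \ Q_{\rm vdW}^{(n)}(y(x))\ge n(q_1-\delta)\}.
$$

Almost surely, for large $n$, the observed vdW statistic is at least $n(q_1-\delta)$. Hence $p_{\rm vdW}^{(n)}\le2\gamma_n(E_n)$. Likewise, the observed Hosking statistic is at most $n(q_0+\delta)=n(q_1-2\delta)$. By (A.4), the $\eta\sqrt n$-neighborhood of $E_n$ then has measure at most $p_{\mathcal N}^{(n)}$.

Let $\Phi$ be the standard normal distribution function. The Gaussian isoperimetric inequality (Borell, 1975) states that the $s$-neighborhood of a set $E$ has measure at least $\Phi(\Phi^{-1}(\gamma_n(E))+s)$. Thus

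$$
\gamma_n(E_n)\le\Phi\big(\Phi^{-1}(p_{\mathcal N}^{(n)})-\eta\sqrt n\big).
$$

Since $q_0>0$, eventually $p_{\mathcal N}^{(n)}\le1/2$. For $z\le0\le s$, we have $\Phi(z-s)\le e^{-s^2/2}\Phi(z)$. We conclude that $p_{\rm vdW}^{(n)}\le2e^{-\eta^2n/2}p_{\mathcal N}^{(n)}$, so any $c<\eta^2/2$ works. ∎

**Proof of Proposition 5.1.**

Use the contamination from the proof of Proposition 4.1, with $\Sigma_0$ not a multiple of $I$. It suffices to show that the Gaussian process $X^0$ has $\|R_k\|^2<da^{2k}$ for every $k$.

The vector $Y_t:=J(F_\pm(X_t^0))$ is standard normal. Expand it in Hermite polynomials of $\Sigma_0^{-1/2}X^0_t$, and let $P_r\succeq0$ be the covariance matrix of the component of degree $r$. Then $\sum_{r\ge1}P_r=I$, and Mehler's formula gives $R_k=\sum_{r\ge1}a^{kr}P_r$. The eigenvalues of this symmetric matrix have modulus at most $|a|^k$. They can all attain that bound only if $P_1=I$, that is, only if $Y_t=LX_t^0$ with $L\Sigma_0L'=I$.

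In that case, $F_\pm(x)=\phi(|Lx|)Lx$ a.e., where $\phi(s):=G_d(s)/s$. Writing $Lx=su$ with $|u|=1$, the Jacobian of this map is

$$
\phi(s)L+s\phi'(s)\,uu'L .
$$

Since $F_\pm$ is a gradient, this matrix is symmetric for all $s>0$ and all unit vectors $u$. The ratio $s\phi'(s)/\phi(s)$ is not constant, as it tends to $d-1$ at zero and to $-1$ at infinity. Hence $L$ and all the matrices $uu'L$ are symmetric. Every $u$ is then an eigenvector of $L$, so $L$ and $\Sigma_0$ are multiples of $I$, a contradiction. ∎

**Proof of Proposition 5.2.**

We have $X_t=\epsilon_t+(a-b)\sum_{i\ge1}a^{i-1}\epsilon_{t-im}$. For $0<k<m$, the vectors $X_0$ and $X_k$ are independent, so $R_k=0$. The ordinary lag-$m$ correlation matrix is $\rho I$, with

$$
\rho=\frac{(a-b)(1-ab)}{1+b^2-2ab}<0 .
$$

Fix $\pi\in(0,1)$ and let $\sigma$ range over $[0,1]$. Realize the innovations as $\epsilon_t=(\beta_t+\sigma(1-\beta_t))\eta_t$, with independent Bernoulli($\pi$) variables $\beta_t$ and standard normal vectors $\eta_t$. Given the $\beta$'s, the vector $X_t$ is spherical Gaussian. Its conditional variance is a.s. positive even at $\sigma=0$, since no moving average coefficient vanishes. So $X_t$ has a spherical density, and standardization only rescales it.

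It follows that

$$
J(T_{X_t})=j(U_t)\,X_t/|X_t|,
$$

where $U_t$ is the probability integral transform of $|X_t|$. Spearman and vdW scores correspond to $j(r)=r$ and $j=G_d^{-1}$. By orthogonal invariance, $R_m=\theta(\sigma)I/(dv)$, where

$$
\theta(\sigma):=\mathrm E\Big[j(U_m)j(U_0)\frac{X_m'X_0}{|X_m||X_0|}\Big].
$$

By Lemma 2.1(ii), $\theta$ is continuous on $[0,1]$.

At $\sigma=1$, the conditional law of $X_m$ given $X_0$ is spherical Gaussian with mean $\rho X_0$. Its density at any $x$ with $x'X_0<0$ exceeds its density at the reflection of $x$ across $X_0^\perp$. Hence $\theta(1)<0$.

At $\sigma=0$, the event $\{\beta_0=\beta_m=0\}$ has probability at least $1-2\pi$, and on it $X_m=aX_0$. Choose $c>0$, depending only on $j$, with $\mathrm P(j(U_0)<c)\le1/8$. Applying the Cauchy–Schwarz inequality on the complementary event gives

$$
\theta(0)\ge c^2\Big(\frac34-2\pi\Big)-\sup_{D\subset(0,1),\ \operatorname{Leb}(D)\le2\pi}\int_Dj^2 .
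$$

This is positive for small $\pi$. For such $\pi$, the function $\theta$ vanishes at some $\sigma\in(0,1)$, so $R_m=0$ there. The last assertion follows from (2.2) and from $n^{-1}Q_{\mathcal N}^{(n)}\to d\rho^2>0$. ∎
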